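# A SECOND-ORDER CHARACTERIZATION OF STABILITY UNDER UNIFORMLY SMALL PERTURBATIONS FOR SEMILINEAR CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of $-\Delta y+f(x,y)=u$ in dimensions two and three, with a Tikhonov term, constant control bounds and a state constraint $y\le\psi$, where the domain, $f$ and $\psi$ are sufficiently regular. For a local solution that is not identically equal to the lower control bound, we give a second-order condition that is necessary and sufficient for local uniqueness of stationary controls under all uniformly small perturbations of the cost and the state equation. It is also equivalent to uniform quadratic growth, and it implies Lipschitz dependence on the cost and Hölder dependence on the equation. The condition adds the term $\int|\nabla z|^2/\Delta(\psi-\bar y)\,d\mu$ to the Hessian of the Lagrangian. Nothing is assumed about the structure of the active sets, and the multipliers $\mu$ may be nonunique and have atoms. An example shows that a solution can be stable although the Hessian is indefinite on the critical cone, and unstable despite quadratic growth, strict complementarity and a single nondegenerate contact point.

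**Key words.** optimal control, semilinear elliptic equations, pointwise state constraints, second-order conditions, strong stability, uniform quadratic growth

**AMS subject classifications.** 49K20, 49K40, 90C31

## 1. Introduction

In this paper, we determine when a local solution of a state-constrained elliptic control problem persists, as the only nearby stationary control, under all uniformly small perturbations of the data. The answer is an explicit second-order condition at the unperturbed solution.

In finite dimensions this question was settled by Kojima [16]. Under the Mangasarian–Fromovitz condition, a local minimum is stable with respect to $C^2$-small perturbations if and only if, for every multiplier, the Hessian of the Lagrangian is positive definite on the directions tangent to the strongly active constraints. We refer to [4] for the connection with uniform quadratic growth, to [22] for semi-infinite programs and to [2] for recent developments.

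For partial differential equations with pointwise state constraints, Casas, de los Reyes and Tröltzsch [5] proved that positivity of the Hessian on the natural critical cone implies quadratic growth. Their work was continued in [6, 7], among others. Stability is a main motivation of these papers. However, growth at one solution does not prevent that solution from splitting when the data change.

Characterizations of stability are known for elliptic problems with control constraints only [18, 20, 21]. For pure state constraints, Griesse [13] proved Lipschitz stability under a coercivity assumption on the Hessian. For ordinary differential equations we mention Dontchev and Hager [9], Malanowski [17] and Hermant [14], who work with regularity conditions on the active constraints. It is also known that infinitely many inequalities contribute a term of their own to second-order optimality conditions. This is the envelope effect of Kawasaki [15]; see [3] for ordinary differential equations and [8] for an abstract theory.

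We treat the Laplacian in dimensions two and three, with a Tikhonov term, constant control bounds $\alpha<\beta$ and one upper state bound $\psi$. The regularity of the data and the class of perturbations are specified in Section 2. Our main result, Theorem 4.2, states that a local solution $\bar u\not\equiv\alpha$ is stable if and only if

$$
\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\mu)h^2+\int\frac{|\nabla z_h|^2}{\Delta(\psi-\bar y)}\,d\mu>0 \tag{1.1}
$$

for every multiplier $\mu$ and every $h\neq0$ tangent to the strongly active constraints. Here $z_h$ is the linearized state. The contact set is arbitrary and may meet the set where the control bounds are active. The adjoint state may be unbounded. We are not aware of an earlier characterization of stability for such perturbations.

The integral in (1.1) is in general different from the envelope term. At an isolated nondegenerate contact point, the envelope term contains the inverse of the Hessian matrix of $\psi-\bar y$, whereas (1.1) contains the inverse of its trace. The reason is that uniformly small perturbations can change the traceless part of this matrix by a fixed amount. Section 7 shows that the difference matters.

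The proof of sufficiency starts from the contradiction argument of [5]. Its main step is a lower semicontinuity estimate along stationary points whose multipliers converge only weakly\*. For this we use translations, an idea that goes back to the regularity theory of fourth-order variational inequalities [10]. The proof of necessity constructs a perturbed problem in which both $h$ and $-h$ are nearly feasible directions. The potential-theoretic tools, namely trace inequalities and logarithmic cutoffs, are adapted from classical ones [1, 23].

## 2. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $G$ for the inverse of the Dirichlet operator $-\Delta$. Given real numbers $\alpha<\beta$ and $N>0$, put $U=\{u\in L^2(\Omega):\alpha\le u\le\beta\}$ and consider

$$
(\mathrm P)\qquad \min\ J(u)=\int_\Omega\Big(L(x,y_u)+\frac N2u^2\Big)dx\quad\text{subject to } u\in U,\ \ y_u\le\psi\text{ in }\bar\Omega,
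$$

where $y_u$ solves

$$
-\Delta y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}
$$

The following assumptions hold throughout.

**(A1)** $f$ and $L$ are Carathéodory functions of class $C^2$ in $y$, and $\partial_yf\ge0$. For every $M>0$, both functions and their first two $y$-derivatives are bounded on $\Omega\times[-M,M]$ and are Lipschitz in $y$ there, uniformly in $x$.

**(A2)** $f$ is Lipschitz on $\Omega\times[-M,M]$ for every $M>0$. Moreover, $\psi\in W^{3,\infty}(\Omega)$ and $\psi>0$ on $\Gamma$.

For $u\in U$, equation (2.1) has a unique solution. It belongs to $W^{2,p}(\Omega)$ for all $p<\infty$, and $\|y_u\|_\infty\le C_\Omega\|u-f(\cdot,0)\|_\infty$; see [5, 11]. We fix
$$M=C_\Omega\big(|\alpha|+|\beta|+\|f(\cdot,0)\|_\infty+1\big)$$
and denote by $|\cdot|_M$ the norm of $L^\infty(\Omega\times[-M,M])$.

A *perturbation* is a quadruple $\pi=(N_\pi,p_\pi,L_\pi,f_\pi)$ with $N_\pi>0$, $p_\pi\in L^\infty(\Omega)$, and $L_\pi,f_\pi$ satisfying (A1). Its size is

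$$
|\pi|=|N_\pi-N|+\|p_\pi\|_\infty+\sum_{j=0}^2\Big(|\partial_y^j(L_\pi-L)|_M+|\partial_y^j(f_\pi-f)|_M\Big).
$$

Problem $(\mathrm P_\pi)$ is obtained from (P) by using the state $y_u^\pi$ associated with $f_\pi$ and the cost

$$
J_\pi(u)=\int_\Omega\Big(L_\pi(x,y^\pi_u)+\frac{N_\pi}2u^2-p_\pi u\Big)dx .
$$

Like the data in [5], perturbations need only be measurable in $x$. They include small bounded changes of a source term or of a desired state. They also include changes of the state bound. Indeed, if $\rho\in H_0^1(\Omega)$ and $\Delta\rho\in L^\infty(\Omega)$, then taking $y-\rho$ as the new state turns the problem with bound $\psi+\rho$ into $(\mathrm P_\pi)$ with

$$
f_\pi(x,y)=f(x,y+\rho)-\Delta\rho,\qquad L_\pi(x,y)=L(x,y+\rho). \tag{2.2}
$$

In this case $|\pi|\le C\|\Delta\rho\|_\infty$ as long as $\|\Delta\rho\|_\infty\le1$.

We always suppose $|\pi|\le\min\{1,N/2\}$. Then all states are bounded by $M$ and form a bounded set in $W^{2,p}(\Omega)$. Weakly convergent controls have uniformly convergent states, and

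$$
\|y^\pi_u-y^\pi_v\|_{H^2(\Omega)}\le C\|u-v\|,\qquad \|y_u^\pi-y_u^{\pi'}\|_\infty\le C|f_\pi-f_{\pi'}|_M. \tag{2.3}
$$

Since $\psi>0$ on $\Gamma$, there is a nonempty compact set $K\subset\Omega$ outside of which every state is strictly less than $\psi$.

From now on, $\bar u\not\equiv\alpha$ is a feasible control of (P) with state $\bar y$. The excluded case is degenerate: if $\bar u\equiv\alpha$, then either the state constraint is inactive or $\bar u$ is the only feasible control. We put $B_R=\{u\in U:\|u-\bar u\|\le R\}$. Local solutions are understood in the sense of $L^2(\Omega)$.

Let $C_0=|\partial_yf|_M+1$. By the strong maximum principle, $(-\Delta+C_0)^{-1}(\bar u-\alpha)>0$ in $\Omega$. By continuity and comparison, there are $R_0,c_0>0$ such that

$$
(-\Delta+c)^{-1}(u-\alpha)\ge c_0\ \text{ on }K\qquad\text{whenever } u\in B_{R_0},\ 0\le c(x)\le C_0. \tag{2.4}
$$

In particular, $\alpha\notin B_{R_0}$.

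**Lemma 2.1.** *(a) There is $C_1>0$ with the following property. If $u\in B_{R_0}$ is feasible for $(\mathrm P_{\pi'})$ and $\tau=C_1|f_\pi-f_{\pi'}|_M\le1$, then $u+\tau(\alpha-u)$ is feasible for $(\mathrm P_\pi)$.*

*(b) Suppose that $\bar u$ is the only minimizer of $J$ among the feasible controls in $B_R$, where $R>0$. For small $|\pi|$, $J_\pi$ attains its minimum on the feasible controls of $(\mathrm P_\pi)$ in $B_R$, and all minimizers tend to $\bar u$ in $L^2(\Omega)$ as $|\pi|\to0$.*

*Proof.* By (2.4), replacing $u$ with $u+\tau(\alpha-u)$ lowers the state by at least $c_0\tau$ on $K$. Together with (2.3), this gives (a).

By (a), $(\mathrm P_\pi)$ has feasible controls that tend to $\bar u$ as $|\pi|\to0$. Hence minimizers exist by weak compactness, and the upper limit of the minimal values is at most $J(\bar u)$. Every weak limit point of minimizers is feasible for (P) and has cost at most $J(\bar u)$, so it equals $\bar u$. The values therefore converge. Since $N>0$, so do the norms of the controls. ∎

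## 3. First-order optimality conditions

A feasible control $u$ of $(\mathrm P_\pi)$ with state $y$ is called *stationary* if there is a finite measure $\mu\ge0$, supported in $\{y=\psi\}$, such that the solution of

$$
-\Delta\varphi+\partial_yf_\pi(x,y)\varphi=\partial_yL_\pi(x,y)+\mu\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\Gamma \tag{3.1}
$$

satisfies, almost everywhere,

$$
d\,(v-u)\ge0\quad\forall v\in[\alpha,\beta],\qquad\text{where } d:=\varphi+N_\pi u-p_\pi . \tag{3.2}
$$

We call $\mu$ a *multiplier*. The set of multipliers of $\bar u$ in (P) is denoted by $\mathcal M(\bar u)$.

Every local solution $u\not\equiv\alpha$ is stationary, for any cost of the above form. This follows from [5, Theorem 3.1], because the linearized state in the direction $\alpha-u$ is negative in $\Omega$, so that the linearized Slater condition holds.

We recall some standard properties of (3.1); see [5, 7]. We have $\|\varphi\|_{W_0^{1,5/4}(\Omega)}\le C(1+\mu(K))$, and $W_0^{1,5/4}(\Omega)$ is compactly embedded in $L^2(\Omega)$. Put
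$$g=\partial_yf_\pi(x,y)\varphi-\partial_yL_\pi(x,y)\in L^2(\Omega).$$
Then $\varphi=G\mu-Gg$ with $Gg\in C(\bar\Omega)$. We always use this representative, which is lower semicontinuous and bounded from below. Truncations of $\varphi$ belong to $H^1(\Omega)$, with

$$
\int_{\{|\varphi|\le\Lambda\}}|\nabla\varphi|^2dx\le\Lambda\big(\mu(K)+\|g\|_{L^1(\Omega)}\big). \tag{3.3}
$$

Let $\tilde y$ solve the state equation of $(\mathrm P_\pi)$ with right-hand side $u+w$. Taylor's formula and (3.1), tested with $\tilde y-y$, give

$$
\int_\Omega\big(L_\pi(x,\tilde y)-L_\pi(x,y)\big)dx=\int_\Omega\varphi w\,dx-\int(\tilde y-y)\,d\mu+\mathcal R(\tilde y), \tag{3.4}
$$

where

$$
\mathcal R(\tilde y)=\int_\Omega\int_0^1(1-\theta)\big[\partial_y^2L_\pi-\varphi\,\partial_y^2f_\pi\big]\big(x,y+\theta(\tilde y-y)\big)\,d\theta\ (\tilde y-y)^2dx .
$$

**Lemma 3.1.** *Let $|\pi_k|\to0$, let $u_k$ be stationary for $(\mathrm P_{\pi_k})$ with multiplier $\mu_k$, and suppose $u_k\to\bar u$ in $L^2(\Omega)$. Along a subsequence, $\mu_k$ converges weakly\* to some $\mu\in\mathcal M(\bar u)$. The functions $\varphi_k,g_k,d_k$ then converge in $L^2(\Omega)$ to the functions $\varphi,g,d$ associated with $\mu$, and $\varphi_k\rightharpoonup\varphi$ in $W_0^{1,5/4}(\Omega)$.*

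*Proof.* Let $y_k$ be the state of $u_k$. Test (3.1) with $(-\Delta+\partial_yf_{\pi_k}(x,y_k))^{-1}(u_k-\alpha)$. By (2.4) and the inequality $d_k(u_k-\alpha)\le0$,
$$c_0\,\mu_k(K)\le\int_\Omega\varphi_k(u_k-\alpha)\,dx+C\le C'.$$
The convergences follow by compactness. We can then pass to the limit in (3.1), in (3.2) and in $\int(\psi-y_k)\,d\mu_k=0$. ∎

We shall integrate derivatives of states against multipliers. Point values of $H^1$ functions are taken at Lebesgue points. If an $H^2$ function is differentiable at a Lebesgue point of its gradient, then the two values of the gradient agree, as mollification shows. For continuous $z$ we put

$$
\ell(z)(x)=\sup_{x'\in\Omega\setminus\{x\}}\frac{|z(x')-z(x)|}{|x'-x|}.
$$

**Lemma 3.2.** *Let $\mu\in\mathcal M(\bar u)$ and $\Lambda\in\mathbb R$, and let $O_\Lambda$ be the open set $\{x\in\Omega:\varphi(x)>\Lambda\}$.*

*(a) The restriction of $\mu$ to $\Omega\setminus O_\Lambda$ vanishes on sets of finite Hausdorff measure $\mathcal H^{n-2}$. Given $v\in H^1_{\rm loc}(\Omega)$ and $z\in H^2_{\rm loc}(\Omega)$, $\mu$-almost every point of $\Omega\setminus O_\Lambda$ is a Lebesgue point of $v$ and a point of differentiability of $z$.*

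*(b) $\|v\|_{L^2(\mu)}\le C\|v\|_{H^1(\Omega)}$ for all $v\in H^1(\Omega)$ that are harmonic in $O_\Lambda$.*

*(c) $\|\ell(Gw)\|_{L^2(\mu)}\le C(\|w\|+\|w\|_{L^\infty(O_\Lambda)})$ for all $w\in L^2(\Omega)$ that are bounded in $O_\Lambda$.*

This lemma is proved in Section 8. It justifies the following integration by parts. For $\eta\in C_c^\infty(\Omega)$, set

$$
\mathcal B(\Xi)=\int_\Omega\big[(g\eta-\varphi\Delta\eta)\,\Xi-2\varphi\nabla\eta\cdot\nabla\Xi\big]dx .
$$

**Lemma 3.3.** *In the setting of Lemma 3.2, let $\Xi\in H^1(\Omega)$ satisfy $-\Delta\Xi=\operatorname{div}Y$, where $Y\in L^2(\Omega)^n$ is bounded in $O_\Lambda$. Then*

$$
\int\eta\,\Xi\,d\mu=\mathcal B(\Xi)-\int_\Omega\nabla(\eta\varphi)\cdot Y\,dx. \tag{3.5}
$$

*Proof.* If $Y$ is bounded, then $\Xi\in W^{1,5}_{\rm loc}(\Omega)\subset C(\Omega)$. We obtain (3.5) by testing $\mu=-\Delta\varphi+g$ with $\eta\Xi$ and the equation of $\Xi$ with $\eta\varphi$.

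In general, put $Y_m=Y\mathbf 1_{\{|Y|\le m\}}$ and $v_m=G\operatorname{div}(Y-Y_m)$. Then (3.5) holds for the pair $(\Xi-v_m,Y_m)$. For large $m$, $Y-Y_m$ vanishes in $O_\Lambda$, so $v_m$ is harmonic there. Thus $v_m\to0$ in $H^1_0(\Omega)$ and, by Lemma 3.2(b), in $L^2(\mu)$. Since $\nabla\varphi\in L^2(\Omega\setminus O_\Lambda)^n$ by (3.3), we can let $m\to\infty$. ∎

## 4. Second-order conditions and stability

Let $\bar u$ be stationary and $\mu\in\mathcal M(\bar u)$, with associated functions $\varphi$ and $d$. We use the notation

$$
s=\psi-\bar y,\quad c=\partial_yf(\cdot,\bar y),\quad z_h=(-\Delta+c)^{-1}h,\quad\Sigma=\operatorname{supp}\mu,\quad O=\{\varphi>-N\alpha\}.
$$

In the open set $O$ we have $d>0$ and $\bar u=\alpha$. The Hessian of the Lagrangian is

$$
\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\mu)h^2=\int_\Omega\Big(Nh^2+\big[\partial_y^2L-\varphi\,\partial_y^2f\big](x,\bar y)\,z_h^2\Big)dx .
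$$

The directions tangent to the strongly active constraints form the subspace

$$
V_\mu=\{h\in L^2(\Omega):\ h=0\text{ a.e. in }\{d\ne0\},\ \ z_h=0\text{ on }\Sigma\}.
$$

**Lemma 4.1.** *Let $h\in V_\mu$. Then $z_h\in C^1(O)$, $s\in C^2(O)$ and $\ell(z_h)\in L^2(\mu)$. At $\mu$-almost every point, $z_h$ and $\nabla s$ are differentiable and $D^2s$ is positive semidefinite. Moreover,*

$$
D^2s=\Delta s\ \frac{\nabla z_h\otimes\nabla z_h}{|\nabla z_h|^2}\qquad\mu\text{-a.e. in }\{\nabla z_h\ne0\}\setminus O. \tag{4.1}
$$

*Proof.* We have $z_h=G(h-cz_h)$ and $h=0$ in $O$. Furthermore,

$$
\Delta s=\bar u+\Delta\psi-f(\cdot,\bar y). \tag{4.2}
$$

Since $\bar u$ is the projection of $-\varphi/N$ onto $[\alpha,\beta]$, it belongs to $H^1(\Omega)$. By (A2), $\Delta s$ is therefore in $H^1(\Omega)$ and is Lipschitz in $O$. Hence $s\in H^3_{\rm loc}(\Omega)\cap C^2(O)$. All claims except (4.1) now follow from Lemma 3.2 and the fact that $s\ge0$ vanishes on $\Sigma$.

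For $x\in\Sigma$, let $T_x$ be the linear span of all limits of $(x'-x)/|x'-x|$ as $x'\to x$ in $\Sigma\setminus\{x\}$. We claim that $\{x\in\Sigma:\dim T_x\le n-2\}$ is covered by countably many sets of finite $\mathcal H^{n-2}$ measure.

For $n=2$ this set consists of isolated points. For $n=3$ and $x$ in this set, there are a unit vector $e$ from a fixed countable dense set and an integer $j$ such that
$$|(x'-x)\cdot e|\ge\tfrac12|x'-x|\qquad\text{for all }x'\in\Sigma\text{ with }|x'-x|<1/j.$$
A set of diameter less than $1/j$ whose points share the same $(e,j)$ has a bi-Lipschitz projection into a line. It therefore has finite length, and the claim follows.

By Lemma 3.2(a), $\dim T_x\ge n-1$ for $\mu$-almost every $x\notin O$. Both $z_h$ and $\nabla s$ vanish on $\Sigma$, so $\nabla z_h(x)$ and $D^2s(x)$ annihilate $T_x$. If $\nabla z_h(x)\ne0$, then $T_x=\nabla z_h(x)^\perp$, which gives (4.1). ∎

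For $h\in V_\mu$ we can now define

$$
\mathcal K_\mu(h)=\int\frac{|\nabla z_h|^2}{\Delta s}\,d\mu=\int\sup_{a\in\mathbb R^n}\big(2a\cdot\nabla z_h-|a|^2\Delta s\big)\,d\mu\in[0,\infty]. \tag{4.3}
$$

The quotient is $0$ where $\nabla z_h=0$, and it is $+\infty$ where $\nabla z_h\ne0$ and $\Delta s=0$. Our main result is the following.

**Theorem 4.2.** *Let $n\in\{2,3\}$, assume (A1) and (A2), and let $\bar u\not\equiv\alpha$ be a stationary control of (P). The following statements are equivalent.*

*(i) For every $\mu\in\mathcal M(\bar u)$,*

$$
\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\mu)h^2+\mathcal K_\mu(h)>0\qquad\forall h\in V_\mu\setminus\{0\}. \tag{4.4}
$$

*(ii) There are $\kappa,R,\delta>0$ such that*

$$
J_\pi(v)\ge J_\pi(u)+\frac\kappa2\|v-u\|^2 \tag{4.5}
$$

*whenever $|\pi|\le\delta$, $u\in B_R$ is stationary for $(\mathrm P_\pi)$, and $v\in B_R$ is feasible for $(\mathrm P_\pi)$.*

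*(iii) $\bar u$ is a local solution of (P), and there are $R,\delta>0$ such that $(\mathrm P_\pi)$ has at most one stationary control in $B_R$ whenever $|\pi|\le\delta$.*

*If these statements hold, then $R$ and $\delta$ can be chosen so that, for $|\pi|\le\delta$, $(\mathrm P_\pi)$ has exactly one stationary control $u_\pi\in B_R$. This control is a strict local solution, and for $|\pi|,|\pi'|\le\delta$,*

$$
\|u_\pi-u_{\pi'}\|\le C\Big(|N_\pi-N_{\pi'}|+\|p_\pi-p_{\pi'}\|+\Big\|\max_{|y|\le M}|\partial_y(L_\pi-L_{\pi'})(\cdot,y)|\Big\|+|f_\pi-f_{\pi'}|_M^{1/2}\Big). \tag{4.6}
$$

We call $\bar u$ *stable* if (iii) holds.

**Remark 4.3.** The critical cone of [5] consists of the elements of $V_\mu$ that also satisfy sign conditions at the weakly active constraints. Under strict complementarity the two sets coincide. If, in addition, the multiplier is unique, then the sufficient condition of [5] implies stability, because $\mathcal K_\mu\ge0$.

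If $\mu$ is absolutely continuous, then $\mathcal K_\mu=0$, because $\nabla z_h=0$ a.e. in $\{z_h=0\}$. The additional term thus comes from the singular part of the multiplier.

**Remark 4.4.** Condition (4.4) remains sufficient for every smaller class of perturbations, such as changes of the desired state alone. We do not claim that it is necessary for such a class.

The implications (i)⇒(ii) and (ii)⇒(i) are proved in Sections 5 and 6. The other assertions are proved here.

*Proof of (ii)⇒(iii) and of (4.6).* We may assume $R\le R_0$. By (4.5), $\bar u$ is the only minimizer of (P) in $B_R$. If $u$ and $u'$ are stationary controls of $(\mathrm P_\pi)$ in $B_R$, then adding the two inequalities (4.5) gives $u=u'$. For small $|\pi|$, Lemma 2.1(b) provides a local solution $u_\pi\in B_{R/2}$. It is stationary, and it is strict by (4.5).

Let $u=u_\pi$, $u'=u_{\pi'}$ and $\tau=C_1|f_\pi-f_{\pi'}|_M$. For small $\delta$, Lemma 2.1(a) allows us to use $u'+\tau(\alpha-u')$ in (4.5) for $\pi$, and $u+\tau(\alpha-u)$ in (4.5) for $\pi'$. The costs are uniformly Lipschitz on $U$, so addition gives

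$$
\kappa\|u-u'\|^2\le(J_\pi-J_{\pi'})(u')-(J_\pi-J_{\pi'})(u)+C\tau .
$$

By (2.3), computing all states with $f_\pi$ changes the right-hand side by at most $C\tau$. The right-hand side is therefore at most $CD\|u-u'\|+C\tau$, where $D$ is the sum of the first three terms in (4.6). This proves (4.6). ∎

*Proof of (iii)⇒(ii).* Choose $R'>0$ such that $2R'\le\min\{R,R_0\}$ and $\bar u$ is a minimizer of (P) in $B_{2R'}$. Every minimizer in $B_{R'}$ is then a local solution, hence stationary, hence equal to $\bar u$.

By Lemma 2.1(b), there is $\delta'\in(0,\delta]$ such that, for $|\pi|\le\delta'$, problem $(\mathrm P_\pi)$ has a minimizer in $B_{R'}$ which is stationary. By uniqueness, every stationary control in $B_{R'}$ is such a minimizer.

Now let $|\pi|\le\delta'/2$ and let $u\in B_{R'}$ be stationary. Define $\pi'$ by replacing $(N_\pi,p_\pi)$ with $(N_\pi-\kappa,\,p_\pi-\kappa u)$. Since $U$ is bounded in $L^\infty(\Omega)$, we have $|\pi'|\le\delta'$ for some $\kappa>0$ independent of $\pi$ and $u$. The control $u$ is stationary for $(\mathrm P_{\pi'})$, so it is a minimizer of that problem in $B_{R'}$. This is (4.5), because
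$$J_{\pi'}(v)=J_\pi(v)-\tfrac\kappa2\|v-u\|^2+\text{const}. \qquad ∎$$

## 5. Sufficiency of the second-order condition

*Proof of (i)⇒(ii).* Assume that (ii) is false. Then there are perturbations with $|\pi_k|\to0$, stationary controls $u_k$ of $(\mathrm P_{\pi_k})$ and feasible controls $v_k\ne u_k$, both tending to $\bar u$, such that

$$
J_{\pi_k}(v_k)-J_{\pi_k}(u_k)\le t_k^2/k,\qquad t_k=\|v_k-u_k\|. \tag{5.1}
$$

We write $t=t_k$. Let $y_k$ be the state of $u_k$, and put
$$s_k=\psi-y_k,\qquad h_k=(v_k-u_k)/t,\qquad z_k=(y^{\pi_k}_{v_k}-y_k)/t.$$
We pass to a subsequence as in Lemma 3.1 for which also $h_k\rightharpoonup h$ in $L^2(\Omega)$. We have $-\Delta z_k+c_kz_k=h_k$ with $0\le c_k\to c$ in $L^\infty(\Omega)$. Hence $z_k\to z:=z_h$ weakly in $H^2(\Omega)$ and uniformly.

*Step 1: $h\in V_\mu$.* For continuous $\eta\ge0$, define

$$
\Theta_k(\eta)=\int_\Omega\eta\Big(\frac2td_kh_k+Nh_k^2\Big)dx-\frac2t\int\eta z_k\,d\mu_k .
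$$

All three contributions are nonnegative, since $d_kh_k\ge0$ in $\Omega$ and $z_k\le0$ on $\operatorname{supp}\mu_k$. From (3.4) and (5.1) we obtain

$$
\limsup_{k\to\infty}\Theta_k(1)+\int_\Omega\big[\partial_y^2L-\varphi\,\partial_y^2f\big](x,\bar y)\,z^2dx\le0. \tag{5.2}
$$

In particular, $\int_\Omega|d_kh_k|\,dx+\int|z_k|\,d\mu_k=O(t)$. In the limit, $dh=0$ and $\int|z|\,d\mu=0$. Thus $h\in V_\mu$.

In Steps 2–4 we prove that, for $0\le\eta\in C_c^\infty(\Omega)$ and $a\in\mathbb R^n$,

$$
\liminf_{k\to\infty}\Theta_k(\eta)\ge N\int_\Omega\eta h^2dx+\int\eta\big(2a\cdot\nabla z-|a|^2\Delta s\big)d\mu. \tag{5.3}
$$

*Step 2: A finite difference inequality.* Choose pairwise orthogonal vectors $a_1=a,a_2,\dots,a_n$ of length $|a|$. Write $\partial_i=a_i\cdot\nabla$, so that $\sum_i\partial_i^2=|a|^2\Delta$. Near $\operatorname{supp}\eta$ and for large $k$, define

$$
Dv(x)=\frac{v(x+ta)-v(x)}t,\qquad Tv(x)=\sum_{i=1}^n\frac{v(x+ta_i)-v(x)-t\,\partial_iv(x)}{t^2}.
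$$

At $x\in\operatorname{supp}\mu_k$, the nonnegative $C^1$ function $s_k$ vanishes together with its gradient. Hence $s_k(x+ta)\le t^2Ts_k(x)$. Feasibility of $v_k$ means $tz_k\le s_k$, and therefore

$$
-z_k/t\ge Dz_k-Ts_k\qquad\text{on }\operatorname{supp}\mu_k\cap\operatorname{supp}\eta. \tag{5.4}
$$

Unlike a single second difference, $T$ is controlled by the Laplacian:

$$
\|Tv\|_{L^\infty(\operatorname{supp}\eta)}\le C\|\Delta v\|_\infty\qquad\text{for }v\in H_0^1(\Omega), \tag{5.5}
$$

with $C$ independent of $t$. To see this, let $E$ be the fundamental solution of $\Delta$. For $t=1$, the function $TE$ is locally integrable. At infinity it equals $\frac12|a|^2\Delta E+O(|x|^{-n-1})=O(|x|^{-n-1})$. Thus $TE\in L^1(\mathbb R^n)$, and by scaling its norm does not depend on $t$. This bounds $T(E*(\mathbf 1_\Omega\Delta v))$. The remainder $v-E*(\mathbf 1_\Omega\Delta v)$ is harmonic and bounded by $C\|\Delta v\|_\infty$, so interior estimates give (5.5).

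Since $s_k$ need not belong to $H^3_{\rm loc}(\Omega)$, we replace it by a more regular function. Fix $\varepsilon>0$ and put $I=[\alpha-\varepsilon,\beta+\varepsilon]$. Let $\hat u_k$ and $\hat u$ be the projections of $-\varphi_k/N$ and $-\varphi/N$ onto $I$. By (3.3), $\hat u_k\rightharpoonup\hat u$ in $H^1(\Omega)$. We claim that, for large $k$,

$$
|\hat u_k-u_k|\le\varepsilon,\qquad(d_k-\varphi_k-N\hat u_k)\,h_k\ge0\qquad\text{a.e. in }\Omega. \tag{5.6}
$$

Indeed, $d_k=\varphi_k+N(u_k+\theta_k)$ with $\|\theta_k\|_\infty\le\varepsilon$ for large $k$. Where $d_k=0$, we have $\hat u_k=u_k+\theta_k$. Where $d_k>0$, we have $u_k=\alpha$, $h_k\ge0$ and $\alpha-\varepsilon\le\hat u_k\le u_k+\theta_k$. The case $d_k<0$ is symmetric. This proves (5.6).

Choose $F\in C^\infty(\bar\Omega)$ with $|F-\Delta\psi+f(\cdot,\bar y)|\le\varepsilon$, and define $\sigma_k$ by
$$\Delta\sigma_k=\hat u_k+F\ \text{ in }\Omega,\qquad\sigma_k=\psi\ \text{ on }\Gamma.$$
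The sequence $(\sigma_k)$ is bounded in $H^3_{\rm loc}(\Omega)$, and $|\Delta(s_k-\sigma_k)|\le3\varepsilon$ for large $k$. With $\Xi_k=Dz_k-T\sigma_k$, inequalities (5.4) and (5.5) give

$$
\Theta_k(\eta)\ge\int_\Omega\eta\Big(\frac2td_kh_k+Nh_k^2\Big)dx+2\int\eta\,\Xi_k\,d\mu_k-C\varepsilon, \tag{5.7}
$$

where $C$ does not depend on $k$ or $\varepsilon$.

*Step 3: Integration by parts.* In a neighborhood of $\operatorname{supp}\eta$, the functions $\Xi_k$ belong to $H^2$ and converge weakly in $H^1$ to
$$\Xi=\partial_1z-\tfrac12|a|^2(\hat u+F)\in H^1(\Omega).$$
We have $-\Delta\Xi=\operatorname{div}(Y_0+Y_1)$, where

$$
Y_0=ha+\tfrac12|a|^2\nabla\hat u,\qquad Y_1=-cz\,a+\tfrac12|a|^2\nabla F .
$$

The field $Y_1$ is bounded, and $Y_0$ vanishes in $\{\varphi>-N(\alpha-\varepsilon)\}$. Thus Lemma 3.3 applies to $\Xi$.

Test $\mu_k=-\Delta\varphi_k+g_k$ with $\eta\Xi_k$. Since $\varphi_k$ and $g_k$ converge strongly in $L^2(\Omega)$,

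$$
\int\eta\,\Xi_k\,d\mu_k=\mathcal B(\Xi)+\int_\Omega\eta\varphi_k\big[Dh_k+T\hat u_k\big]dx+\int_\Omega\eta\varphi_k\big[TF-D(c_kz_k)\big]dx+o(1).
$$

The last integral tends to $-\int_\Omega\nabla(\eta\varphi)\cdot Y_1\,dx$. To see this, move the difference quotient onto $\eta\varphi_k$, which converges weakly in $W^{1,5/4}$, and use that $c_kz_k\to cz$ in $L^\infty(\Omega)$.

Let

$$
A_k=\int_\Omega\eta\Big(\frac2td_kh_k+Nh_k^2+2\varphi_kDh_k+2\varphi_kT\hat u_k\Big)dx .
$$

In Step 4 we show that

$$
\liminf_{k\to\infty}A_k\ge N\int_\Omega\eta h^2dx-2\int_\Omega\nabla(\eta\varphi)\cdot Y_0\,dx. \tag{5.8}
$$

Given this, (5.7) and (3.5) yield
$$\liminf_{k\to\infty}\Theta_k(\eta)\ge N\int_\Omega\eta h^2dx+2\int\eta\,\Xi\,d\mu-C\varepsilon.$$
By (4.2), $|\hat u+F-\Delta s|\le2\varepsilon$ almost everywhere, and hence at Lebesgue points. Letting $\varepsilon\to0$ then gives (5.3).

*Step 4: Proof of (5.8).* Almost everywhere in $\{Y_0\neq0\}$, the value $-\varphi/N$ lies in the interior of $I$. There we have $\varphi=-N\hat u$ and $\nabla\varphi=-N\nabla\hat u$. The right-hand side of (5.8) therefore equals

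$$
N\int_\Omega\eta\Big[(h+\partial_1\hat u)^2+\sum_{i\ge2}(\partial_i\hat u)^2\Big]dx+S, \tag{5.9}
$$

where
$$S=-2\int_\Omega\varphi h\,\partial_1\eta\,dx-\frac N2|a|^2\int_\Omega\hat u^2\Delta\eta\,dx.$$

We now find the same squares in $A_k$. For $v\in I$, let

$$
H_k(x,v)=\varphi_k(x)\big(v-\hat u_k(x)\big)+\frac N2\big(v^2-\hat u_k(x)^2\big).
$$

Since $\hat u_k(x)$ minimizes $\varphi_k(x)v+\frac N2v^2$ over $I$,

$$
H_k(x,v)\ge\frac N2\big(v-\hat u_k(x)\big)^2\qquad\forall v\in I. \tag{5.10}
$$

Moreover, $(\varphi_k+N\hat u_k)\nabla\hat u_k=0$ almost everywhere, which gives

$$
\varphi_kT\hat u_k=\frac1{t^2}\sum_{i=1}^nH_k\big(x,\hat u_k(x+ta_i)\big)-\frac N2T(\hat u_k^2).
$$

Write $v^-(x)=v(x-ta)$. A change of variables gives

$$
\int_\Omega\eta\varphi_kDh_k\,dx=\frac1t\int_\Omega\eta^-(\varphi_k^--\varphi_k)h_k\,dx-\int_\Omega\varphi h\,\partial_1\eta\,dx+o(1).
$$

We also have $\int_\Omega\eta\,T(\hat u_k^2)\,dx\to\frac12|a|^2\int_\Omega\hat u^2\Delta\eta\,dx$. In the first two terms of $A_k$ we may replace $\eta$ by $\eta^-$ with an error $O(t)$, because $\Theta_k(1)$ is bounded. After translating the summand with $i=1$, we arrive at

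$$
A_k=\frac2{t^2}\int_\Omega\eta^-X_k\,dx+\frac2{t^2}\sum_{i\ge2}\int_\Omega\eta\,H_k\big(x,\hat u_k(x+ta_i)\big)dx+S+o(1),
$$

where, with $w_k=th_k$,

$$
\begin{aligned}
X_k&=d_kw_k+\tfrac N2w_k^2+(\varphi_k^--\varphi_k)w_k+H_k(x-ta,\hat u_k)\\
&=H_k(x-ta,\hat u_k+w_k)+(d_k-\varphi_k-N\hat u_k)\,w_k .
\end{aligned}
$$

By (5.6), the last term is nonnegative and $\hat u_k+w_k=v_k+(\hat u_k-u_k)$ belongs to $I$. Hence (5.10) gives

$$
A_k\ge N\int_\Omega\eta^-\Big(h_k+\frac{\hat u_k-\hat u_k^-}t\Big)^2dx+N\sum_{i\ge2}\int_\Omega\eta\Big(\frac{\hat u_k(x+ta_i)-\hat u_k(x)}t\Big)^2dx+S+o(1).
$$

Near $\operatorname{supp}\eta$, the functions in parentheses converge weakly in $L^2$ to $h+\partial_1\hat u$ and $\partial_i\hat u$, respectively. By weak lower semicontinuity, $\liminf A_k$ is at least (5.9). This proves (5.8), and with it (5.3).

*Step 5: Conclusion.* Let $(a^j)$ be a dense sequence in $\mathbb R^n$ with $a^1=0$, and put $q_j=2a^j\cdot\nabla z-|a^j|^2\Delta s\in L^1(\mu)$. Take nonnegative $\eta_1,\dots,\eta_m\in C_c^\infty(\Omega)$ with $\sum_j\eta_j\le1$. Apply (5.3) to each pair $(\eta_j,a^j)$, and use weak lower semicontinuity for the remaining weight $1-\sum_j\eta_j$. This gives

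$$
\liminf_{k\to\infty}\Theta_k(1)\ge N\|h\|^2+\sum_{j\le m}\int\eta_jq_j\,d\mu .
$$

By regularity of $\mu$, the supremum of the last sum over all such families is $\int\max_{j\le m}q_j\,d\mu$. Monotone convergence and (4.3) now yield
$$\liminf_{k\to\infty}\Theta_k(1)\ge N\|h\|^2+\mathcal K_\mu(h).$$
Together with (5.2) and (4.4), this forces $h=0$. Then $z=0$, and (5.2) contradicts $\Theta_k(1)\ge N\|h_k\|^2=N$. ∎

## 6. Necessity of the second-order condition

We first construct majorants with small second derivatives. For a bounded function $q\ge0$ on $\mathbb R^n$ and $\omega>0$, put
$$q^\omega(x)=\sup_{x'}\big(q(x')-\omega|x-x'|^2\big).$$

**Lemma 6.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all such $q$ and $\omega$, some $\rho\in C^{1,1}(\mathbb R^n)$ satisfies*
$$q\le\rho\le(1+\varepsilon)q^\omega,\qquad|\Delta\rho|\le C_\varepsilon\,\omega.$$

*Proof.* Dividing $q$ by $\omega$, we may assume $\omega=1$. The function $m(x)=\sup_{x'}(\sqrt{q(x')}-|x-x'|)$ is nonnegative and 1-Lipschitz, and $q\le m^2\le q^\omega$. Let $\phi$ be a standard mollifier supported in the unit ball, let $0<\tau<1/2$, and set

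$$
\rho_0(x)=\int_{\{m>0\}}m(x')^2\,\big(\tau m(x')\big)^{-n}\,\phi\Big(\frac{x-x'}{\tau m(x')}\Big)dx' .
$$

Where the integrand is nonzero, $|m(x)-m(x')|\le\tau m(x')$. Hence $\rho_0=0$ on $\{m=0\}$. On $\{m>0\}$, the substitution $x'=x-\tau m(x)\xi$ gives $\rho_0=(1+O(\tau))m^2$, with a constant depending only on $\phi$.

On the same set, differentiation under the integral gives $|\nabla\rho_0|\le C_\tau m$ and $|D^2\rho_0|\le C_\tau$. Since $m$ is 1-Lipschitz, it follows that $\rho_0\in C^{1,1}(\mathbb R^n)$ with a bound on $D^2\rho_0$ depending only on $\tau$. For small $\tau$, a constant multiple of $\rho_0$ has the required properties. ∎

Fix $\mu\in\mathcal M(\bar u)$ and $h\in V_\mu$ with $\mathcal K_\mu(h)<\infty$, and write $z=z_h$. Fix also $0<\gamma<(\beta-\alpha)/2$. For $t>0$, let $h_t=h\mathbf 1_{\{t|h|\le\gamma\}}$, and let $\zeta_t\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve the monotone equation

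$$
-\Delta\zeta+\tfrac12\big[f(x,\bar y+\zeta)-f(x,\bar y-\zeta)\big]=th_t. \tag{6.1}
$$

By comparison, $|\zeta_t|\le tG|h|=O(t)$. By (A1), the function $z_t=\zeta_t/t$ therefore satisfies
$$(-\Delta+c)(z_t-z)=h_t-h+O(t^2),$$
with the remainder measured in $L^\infty(\Omega)$. Consequently, as $t\to0$,

$$
z_t\to z\ \text{ uniformly},\qquad\ell(z_t-z)\to0\ \text{ in }L^2(\mu),\qquad\int|z_t|\,d\mu=o(t). \tag{6.2}
$$

The second assertion follows from Lemma 3.2(c), since $h_t-h=0$ in $O$. For the third, recall that $z=0$ on $\Sigma$ and that $G\mu$ is bounded in $\Omega\setminus O$. Thus

$$
\int|z_t|\,d\mu\le\int_\Omega(G\mu)\,|h_t-h|\,dx+O(t^2)\le\frac{Ct}\gamma\int_{\{t|h|>\gamma\}}h^2dx+O(t^2)=o(t).
$$

The next lemma changes the state bound so that both $\bar y+\zeta_t$ and $\bar y-\zeta_t$ satisfy it.

**Lemma 6.2.** *Let $\varepsilon>0$. For small $t$ there are functions $\rho_t\in H^2(\Omega)$ with compact support such that $\|\Delta\rho_t\|_\infty\le\varepsilon$, $|\zeta_t|\le s+\rho_t$ in $\Omega$, and*

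$$
\limsup_{t\to0}\frac2{t^2}\int\rho_t\,d\mu\le(1+\varepsilon)\big(\mathcal K_\mu(h)+\varepsilon\big). \tag{6.3}
$$

*Proof.* Choose $\omega>0$ with $C_\varepsilon\omega\le\varepsilon/2$. Let $O'=\{x\in O:\nabla z(x)\ne0\}$. Since $\nabla z\in L^2(\mu)^n$, there is a compact set $Z\subset\Sigma\cap O'$ with

$$
\int_{O\setminus Z}|\nabla z|^2d\mu\le\varepsilon\omega. \tag{6.4}
$$

*Step 1: Changing the Hessian of $s$ near $Z$.* If $Z$ is empty, put $\varrho=0$ and go to Step 2. Otherwise, choose $\chi\in C_c^\infty(O')$ with $0\le\chi\le1$ and $\chi=1$ near $Z$. Choose a smooth function $b>0$ in $O'$ such that
$$\max\{\Delta s,0\}<b|\nabla z|^2<\max\{\Delta s,0\}+\varepsilon/8\qquad\text{on }\operatorname{supp}\chi.$$

Put $W=\chi(\frac12bz^2-s)$ and $r=\operatorname{dist}(\cdot,\Sigma)$. The functions $z$, $s$ and $\nabla s$ vanish on $\Sigma$, and $\Delta z$ is bounded in $O$. By Lemma 4.1, near $\Sigma$ we have

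$$
|W|\le Cr^2,\qquad|\nabla W|\le Cr,\qquad\Delta W=\chi\big(b|\nabla z|^2-\Delta s\big)+O(r).
$$

Since $\Delta s\ge0$ on $\Sigma\cap O$, it follows that $|\Delta W|\le\varepsilon/4$ near $\Sigma$.

Let $\tilde r$ be a regularized distance to $\Sigma$ [23, Chapter VI]. It is smooth outside $\Sigma$, is comparable to $r$, and satisfies $|\nabla\tilde r|\le C$ and $|D^2\tilde r|\le C/r$. Let $\xi:\mathbb R\to[0,1]$ be smooth, with $\xi=0$ on $(-\infty,1]$ and $\xi=1$ on $[2,\infty)$. Put $\xi_j=\xi(j^{-1}\log(1/\tilde r))$.

Then $\xi_j=1$ near $\Sigma$, the support of $\xi_j$ shrinks to $\Sigma$ as $j\to\infty$, and
$$r|\nabla\xi_j|+r^2|D^2\xi_j|\le C/j.$$
For large $j$, the function $\varrho=\xi_jW$ therefore satisfies $|\Delta\varrho|\le\varepsilon/2$. It has compact support in $O$ and vanishes on $\Sigma$. Moreover,
$$s+\varrho=(1-\xi_j\chi)s+\tfrac12\xi_j\chi bz^2\ge0,$$
and $s+\varrho=\frac12bz^2$ near $Z$.

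*Step 2: The majorant.* Put $\tilde s=s+\varrho$ and $q_t=\max\{|\zeta_t|-\tilde s,0\}$, extended by zero outside $\Omega$. Let $\rho_t$ be the sum of $\varrho$ and the majorant of $q_t$ given by Lemma 6.1. Since $\tilde s>0$ on $\Gamma$ and $\zeta_t=O(t)$, the function $q_t^\omega$ has compact support in $\Omega$ for small $t$. Only (6.3) remains to be shown.

For $x\in\Sigma$ and $x'\in\Omega$,
$$|\zeta_t(x')|\le t|z(x')|+t|z_t(x)|+t\,\ell(z_t-z)(x)\,|x'-x|.$$
Young's inequality gives

$$
\frac{q_t^\omega(x)}{t^2}\le\frac{|z_t(x)|}t+\frac{\ell(z_t-z)(x)^2}{2\omega}+m_t(x), \tag{6.5}
$$

where

$$
m_t(x)=\frac1{t^2}\sup_{x'\in\Omega}\Big(t|z(x')|-\tilde s(x')-\frac\omega2|x'-x|^2\Big).
$$

By (6.2), the first two terms on the right of (6.5) tend to zero in $L^1(\mu)$. Furthermore, $0\le m_t\le\ell(z)^2/(2\omega)\in L^1(\mu)$, and only points with $|x'-x|\le2t\,\ell(z)(x)/\omega$ matter in the supremum. For $\mu$-almost every $x$, one of the following cases applies.

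- If $x\notin O$, then $\tilde s=s$ near $x$. Writing $x'=x+tv$ and using (4.1), we obtain
$$\limsup_{t\to0}m_t(x)\le\sup_v\Big(|\nabla z(x)\cdot v|-\tfrac12v\cdot D^2s(x)v\Big)=\frac{|\nabla z(x)|^2}{2\Delta s(x)}.$$
- If $x\in Z$, then $t|z|-\tilde s\le t^2/(2b)$ near $x$. Hence
$$\limsup_{t\to0}m_t(x)\le\frac1{2b(x)}\le\frac{|\nabla z(x)|^2}{2\Delta s(x)}.$$
- If $x\in O\setminus Z$, then $\tilde s\ge0$ gives $\limsup_{t\to0}m_t(x)\le|\nabla z(x)|^2/(2\omega)$.

Fatou's lemma for upper limits and (6.4) yield
$$\limsup_{t\to0}\frac2{t^2}\int q_t^\omega\,d\mu\le\mathcal K_\mu(h)+\varepsilon.$$
Since $\rho_t\le(1+\varepsilon)q_t^\omega$ on $\Sigma$, this proves (6.3). ∎

*Proof of (ii)⇒(i).* Let $\kappa,R,\delta$ be as in (ii), with $R\le R_0$. If $\mathcal K_\mu(h)=\infty$, there is nothing to prove. We therefore keep $\mu$ and $h$ as above, and take $\varepsilon$ and $\gamma$ small.

*Step 1: An auxiliary problem.* Let $\tilde u$ be the projection of $\bar u$ onto $[\alpha+\gamma,\beta-\gamma]$ where $d=0$, and let $\tilde u=\bar u$ elsewhere. Put

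$$
p=N(\tilde u-\bar u),\qquad r_t=\tfrac12\big[f(x,\bar y+\zeta_t)+f(x,\bar y-\zeta_t)\big]-f(x,\bar y),\qquad e_t=\bar u-\tilde u+r_t .
$$

Then $\|r_t\|_\infty=O(t^2)$. Consider the constraints

$$
v\in U,\qquad-\Delta y+f(x,y)=v+e_t,\quad y|_\Gamma=0,\qquad y\le\psi+\rho_t. \tag{6.6}
$$

By (6.1), the controls $v_\pm=\tilde u\pm th_t\in U$ have the states $\bar y\pm\zeta_t$. By Lemma 6.2, both satisfy (6.6).

Apply (3.4) at $(\bar u,\mu)$ with $w=v-\tilde u+r_t$. It shows that the cost $\int_\Omega(L(x,y)+\frac N2v^2-pv)\,dx$ differs by a constant, independent of $v$, from

$$
I_t(v)=\int_\Omega d\,(v-\tilde u)\,dx-\int(y-\bar y)\,d\mu+\frac N2\|v-\tilde u\|^2+\mathcal R(y).
$$

From $dh_t=0$ and (6.2) we obtain

$$
I_t(v_\pm)=\frac{t^2}2\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\mu)h^2+o(t^2). \tag{6.7}
$$

Since $\varphi\in L^2(\Omega)$,
$$|\mathcal R(y)|\le C\|y-\bar y\|_\infty\|y-\bar y\|\le C\big(\|v-\tilde u\|+t^2\big)\|y-\bar y\|.$$
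Under (6.6) we also have $d(v-\tilde u)\ge0$ in $\Omega$ and $y-\bar y\le\rho_t$ on $\Sigma$. Hence there is $\Lambda>0$, independent of $t$, such that (6.6) implies

$$
I_t(v)+\frac\Lambda2\|y-\bar y\|^2\ge\frac N4\|v-\tilde u\|^2-\int\rho_t\,d\mu-t^4. \tag{6.8}
$$

*Step 2: A stationary control of a perturbed problem.* Let $u_t$, with state $y_t$, minimize the left-hand side of (6.8) subject to (6.6). Comparing with $v_+$ and using (6.3), (6.7) and (6.8), we find $\|u_t-\tilde u\|=O(t)$. Therefore $\|y_t-\bar y\|_\infty=O(t)$.

For small $\gamma$ and $t$, the controls $u_t$ and $v_\pm$ belong to $B_R$. In particular $u_t\not\equiv\alpha$, so $u_t$ satisfies the first-order conditions of the auxiliary problem. These conditions do not change if its cost is replaced by
$$I_t(v)+\Lambda\int_\Omega(y_t-\bar y)(y-\bar y)\,dx.$$
After the change of state used in (2.2), and up to a constant in the cost, the resulting problem is $(\mathrm P_\pi)$ with $N_\pi=N$, $p_\pi=p$ and

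$$
\begin{aligned}
f_\pi(x,y)&=f(x,y+\rho_t)-\Delta\rho_t-e_t,\\
L_\pi(x,y)&=L(x,y+\rho_t)+\Lambda(y_t-\bar y)(y+\rho_t-\bar y).
\end{aligned}
$$

We have $|\pi|\le C(\varepsilon+\gamma)+O(t)$, where $C$ depends only on the data of (P). Thus $|\pi|\le\delta$ if first $\varepsilon$ and $\gamma$, and then $t$, are small enough.

*Step 3: Conclusion.* Apply (4.5) to $u_t$ and $v_\pm$, and average the two inequalities. The terms $\pm\Lambda\int_\Omega(y_t-\bar y)\zeta_t\,dx$ cancel, and
$$\tfrac12\big(\|v_+-u_t\|^2+\|v_--u_t\|^2\big)\ge t^2\|h_t\|^2.$$
Using (6.8), we get

$$
\frac{I_t(v_+)+I_t(v_-)}2\ge I_t(u_t)+\Lambda\|y_t-\bar y\|^2+\frac\kappa2t^2\|h_t\|^2\ge-\int\rho_t\,d\mu-t^4+\frac\kappa2t^2\|h_t\|^2 .
$$

Divide by $t^2/2$ and use (6.3) and (6.7). Letting $t\to0$ and then $\varepsilon\to0$ gives

$$
\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\mu)h^2+\mathcal K_\mu(h)\ge\kappa\|h\|^2 .
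$$

This proves (i). ∎

## 7. An example

We show that stability lies strictly between the sufficient condition of [5] and quadratic growth, even when the multiplier is unique and strict complementarity holds.

Let $\Omega$ be the unit ball, $f=0$, $N=1$, $\alpha=-1$ and $\beta=1$. Let $\mu$ be the Dirac measure at the origin, and set

$$
\varphi=G\mu,\qquad\bar u=-\min\{\varphi,1\},\qquad\bar y=G\bar u,\qquad\psi=\bar y+\frac{\vartheta}{2n}|x|^2,
$$

with $\vartheta>0$. The set $O=\{\varphi>1\}$ is a ball, and $d=\max\{\varphi-1,0\}$ is its Green function with pole at the origin. Since $\bar u$ is radial, Lipschitz and constant in $O$, we have $\psi\in W^{3,\infty}(\Omega)$. Let

$$
L(x,y)=-\frac\lambda2\,b(x)\big(y-\bar y(x)\big)^2,
$$

where $b$ is the multiple of $\mathbf 1_{\{|x|<r\}}$ with $\int b\,x_1^2\,dx=1$. The constants $\lambda$ and $r$ are chosen below.

The control $\bar u$ is stationary, and the contact set is $\{0\}$. The multiplier is unique, because the adjoint state must equal $-\bar u$ outside $O$. The subspace
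$$V_\mu=\{h: h=0\text{ in }O,\ z_h(0)=0\}$$
coincides with the critical cone of [5], and

$$
\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\mu)h^2=\|h\|^2-\lambda\int_\Omega bz_h^2\,dx,\qquad\mathcal K_\mu(h)=\frac{|\nabla z_h(0)|^2}\vartheta .
$$

By symmetry and Hopf's lemma, a multiple $h_0$ of $x_1\mathbf 1_{\Omega\setminus O}$ belongs to $V_\mu$ and satisfies $|\nabla z_{h_0}(0)|=1$. Fix $\lambda>2\|h_0\|^2$.

For $h\in V_\mu$, the function $z_h$ is harmonic in $O$. For small $r$, orthogonality of spherical harmonics and interior estimates give
$$0\le\int_\Omega bz_h^2\,dx-|\nabla z_h(0)|^2=\int_\Omega b\,\big(z_h-\nabla z_h(0)\cdot x\big)^2dx\le Cr^2\|h\|^2.$$
We fix $r$ so small that

$$
\lambda|\nabla z_h(0)|^2\le\lambda\int_\Omega bz_h^2\,dx\le\lambda|\nabla z_h(0)|^2+\tfrac12\|h\|^2\qquad\forall h\in V_\mu. \tag{7.1}
$$

**Proposition 7.1.** *In this example, the Hessian of the Lagrangian is negative in the critical direction $h_0$.*

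*(a) If $\vartheta=1/\lambda$, then $\bar u$ is a stable local solution.*

*(b) If $\vartheta=2/\lambda$, then $\bar u$ is a local solution with quadratic growth in $L^2(\Omega)$, but it is not stable.*

*Proof.* By (7.1), the Hessian at $h_0$ is at most $\|h_0\|^2-\lambda<0$. In case (a), the left-hand side of (4.4) is at least $\frac12\|h\|^2$. In case (b), its value at $h_0$ is at most $\|h_0\|^2-\lambda/2<0$. By Theorem 4.2, only the quadratic growth in (b) remains to be shown.

If it fails, we obtain sequences as in Section 5, with $u_k=\bar u$ and unperturbed data. By Step 1 of that section, $h\in V_\mu$. Let $\tilde z_k$ be the harmonic function in $O$ that equals $z_k$ on $\partial O$. Then $\tilde z_k\to z$ in $C^1$ near the origin, and $z_k(0)-\tilde z_k(0)=\int_\Omega dh_k\,dx$. Hence (3.4) gives

$$
\frac2{t^2}\big(J(v_k)-J(\bar u)\big)=-\frac2t\tilde z_k(0)+1-\lambda\int_\Omega bz_k^2\,dx. \tag{7.2}
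$$

Since $h_k\ge0$ in $O$, we have $\tilde z_k\le z_k\le s/t$ there. Evaluating this at $ta$ with $a=n\nabla z(0)/\vartheta$, we find

$$
\liminf_{k\to\infty}\Big(-\frac2t\tilde z_k(0)\Big)\ge2a\cdot\nabla z(0)-\frac\vartheta n|a|^2=\frac n\vartheta|\nabla z(0)|^2\ge\lambda|\nabla z(0)|^2 .
$$

By (7.1), the lower limit of (7.2) is at least $1/2$. This contradicts (5.1). ∎

The quantity $n|\nabla z(0)|^2/\vartheta=\nabla z(0)\cdot D^2s(0)^{-1}\nabla z(0)$ in this proof is the classical envelope term. Here it is $n$ times the term that decides stability.

## 8. Proof of Lemma 3.2

Let $\Phi(r)=1/r$ if $n=3$, and $\Phi(r)=1+\log^+(1/r)$ if $n=2$. This function is nonincreasing and satisfies $\Phi(r)\le2\Phi(2r)$. We say that a finite measure $\nu\ge0$ has *bounded potential* if
$$\sup_x\int\Phi(|x-x'|)\,d\nu(x')<\infty.$$
Such a measure has finite energy, so it vanishes on sets of finite $\mathcal H^{n-2}$ measure. For $n=3$ this is [19, Theorem 8.7], and for $n=2$ it says that $\nu$ has no atoms.

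*Step 1: Trace inequalities.* Let $\nu$ have bounded potential. Denote by $\mathsf M$ the Hardy–Littlewood maximal operator and by $\mathsf G_1,\mathsf G_2$ the Bessel kernels [1, 23]. Since $\mathsf G_1*\mathsf G_1=\mathsf G_2\le C\Phi(|\cdot|)$, Schur's test shows that convolution with $\mathsf G_1$ is bounded from $L^2(\mathbb R^n)$ to $L^2(\nu)$.

Every $v\in H^1(\mathbb R^n)$ has the form $\mathsf G_1*w$ with $\|w\|_{L^2(\mathbb R^n)}=\|v\|_{H^1(\mathbb R^n)}$, and $\mathsf Mv\le\mathsf G_1*\mathsf Mw$ everywhere. Therefore

$$
\|\mathsf Mv\|_{L^2(\nu)}\le C\|v\|_{H^1(\mathbb R^n)}. \tag{8.1}
$$

For $z\in H^2(\mathbb R^n)$, the scaled embedding of $H^2$ into the continuous functions gives

$$
\ell(z)(x)^2\le C\big(\mathsf M|\nabla z|(x)\big)^2+C\sup_{r>0}r^{2-n}\int_{|x'-x|<r}|D^2z|^2dx' .
$$

The supremum is at most $\int\Phi(|x-x'|)\,|D^2z(x')|^2dx'$. By (8.1) and Fubini's theorem,

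$$
\|\ell(z)\|_{L^2(\nu)}\le C\|z\|_{H^2(\mathbb R^n)}. \tag{8.2}
$$

Smooth functions are dense in $H^1$ and $H^2$. By the usual argument for maximal inequalities [12], (8.1) and (8.2) imply that $\nu$-almost every point of $\Omega$ is a Lebesgue point of $v$ and a point of differentiability of $z$. Functions defined on $\Omega$ are handled by extension or cutoff.

*Step 2: Spreading the multiplier.* Put $r(x)=\operatorname{dist}(x,\mathbb R^n\setminus O_\Lambda)$. If $r(x)>0$, let $\nu_x$ be the uniform probability measure on the ball with center $x$ and radius $r(x)/2$. If $r(x)=0$, let $\nu_x$ be the Dirac measure at $x$. We claim that $\nu=\int\nu_x\,d\mu(x)$ has bounded potential.

The function $G\mu=\varphi+Gg$ is bounded in $\Omega\setminus O_\Lambda$. Since $\mu$ has compact support in $\Omega$, it follows that $\int\Phi(|x-\xi|)\,d\mu(x)\le C$ for all $\xi\in\mathbb R^n\setminus O_\Lambda$.

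Given $x'\in\mathbb R^n$, let $\xi$ be a point of $\mathbb R^n\setminus O_\Lambda$ nearest to $x'$. Then
$$|x-\xi|\le|x-x'|+r(x')\le2\big(|x-x'|+r(x)\big).$$
Consequently,

$$
\int\Phi(|x'-\cdot|)\,d\nu_x\le C\,\Phi\big(|x-x'|+r(x)\big)\le C\,\Phi(|x-\xi|).
$$

Integration with respect to $\mu$ proves the claim. The restriction of $\mu$ to $\Omega\setminus O_\Lambda$ is at most $\nu$, so (a) follows.

*Step 3: Harmonic functions.* If $v$ is harmonic in $O_\Lambda$, the mean value property gives $v(x)^2\le\int v^2d\nu_x$. Thus (b) follows from (8.1).

For (c), split $Gw=G(w\mathbf 1_{O_\Lambda})+z$. The first summand is Lipschitz with constant at most $C\|w\|_{L^\infty(O_\Lambda)}$. The second is harmonic in $O_\Lambda$ and satisfies $\|z\|_{H^2(\Omega)}\le C\|w\|$.

Let $x\in O_\Lambda$ and $|\xi-x|<r(x)/2$. If $|x'-x|\ge r(x)/2$, the triangle inequality gives
$$|z(x')-z(x)|\le3\,\ell(z)(\xi)\,|x'-x|.$$
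If $|x'-x|<r(x)/2$, the same bound holds with another constant. This follows from the interior gradient estimate for harmonic functions, because the oscillation of $z$ on the ball with center $x$ and radius $r(x)$ is at most $3r(x)\,\ell(z)(\xi)$.

Hence $\ell(z)(x)^2\le C\int\ell(z)^2d\nu_x$ for all $x\in\Omega$. Integrating with respect to $\mu$ and using (8.2) proves (c). ∎
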